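\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Var}{Var}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Lb}{\mathcal{L}_{\beta}}

\title{On the Price of Coherence in Multimodal VAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal variational autoencoders (VAEs) should generate each modality as well as a unimodal model does, and the generated modalities should agree in content. Existing models trade one goal against the other, which has been attributed to modality-specific variation in the data. We prove that such variation imposes no tradeoff. Consider the multimodal ELBO with a weight $\beta>1$ on the KL term of the shared latent, and with unrestricted encoder and decoders. For every data distribution, every maximizer reproduces each marginal exactly and is coherent, up to an explicit factor, for all labelings of the data at once. Its latent holds at most $\beta/(\beta-1)$ times the information that a modality shares with the others. No model improves on this relation by more than a universal constant. The unweighted ELBO admits no bound of this kind, and modality sub-sampling can square the price. The guarantees on quality and joint coherence extend to misspecified models. Finally, we determine the exact asymptotic size of the latent needed for perfect quality and coherence. It is a minimax common information, which can be smaller than Wyner's by a factor proportional to the number of modalities.
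\end{abstract}

\section{Introduction}

A multimodal VAE explains several modalities, such as an image and its caption, by a shared latent variable from which each modality is decoded separately \citep{Wu2018,Shi2019,Sutter2021}. It is judged by \emph{generative quality}, the realism of each modality, and by \emph{generative coherence}, the agreement of content across modalities. \citet{Daunhawer2022} showed experimentally that the available models do not meet both criteria. They found that sub-sampling models lose quality as modalities are added, and that all models lose coherence when shared content cannot be predicted in expectation. They pointed to modality-specific information as the obstacle and conjectured two remedies: modality-specific context for the decoders, and objectives that need not predict modality-specific information.\footnote{We do not use the discrepancy bound in their Theorem~1. It does not hold for the unrestricted decoders studied here. If the modalities are independent and nonconstant, a model that ignores its latent attains the log-evidence, although the stated discrepancy is positive under sub-sampling.}

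Must a coherent model pay for modality-specific information? If the latent may store the whole sample, quality and coherence are trivially compatible. The question is whether a latent of the size of the \emph{shared} information suffices, and whether a standard objective selects it without being told what is shared. We answer both parts positively, for every distribution on finite alphabets. It is enough to use expressive decoders and to weight the shared KL term by $\beta>1$. Every maximizer then has exact marginals, and for every labeling, its $M$ modalities disagree at most $(M-1)/(M-\beta)$ times as often as real ones. The information about a modality that leaks into the latent, beyond what the other modalities reveal, is at most $1/(\beta-1)$ times its shared information. The objective can also be written without reconstruction terms, so the result supplies a guarantee for both conjectured remedies.

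These bounds change the role of the number of modalities. With $\beta=\sqrt M$, the relative loss of coherence and the relative leakage both vanish as $M$ grows. We complement the bounds with a matching lower bound for all models, and with an exact formula for the price of perfect coherence.

\section{Related work}

Work on the tradeoff has mostly proposed new models. Examples are modality-specific latent spaces \citep{Palumbo2023}, tighter objectives \citep{Hirt2024}, new aggregation rules \citep{Vo2026a,Vo2026b}, correlated latents \citep{Caretti2026}, and diffusion priors \citep{Yeo2026}. Tightness of a bound, or exact conditional independence given the latent \citep{YeoSung2026}, ensures that the whole joint distribution is recovered. This has the cost of Wyner's common information \citep{Wyner1975,Xu2016}, which mutual information does not control (Proposition~\ref{prop:one}). \citet{Karakasis2026} survey this connection. We know of no earlier guarantee that covers all distributions and all labelings with a latent bounded by the shared information.

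The objective that we analyze is not new. In information form it is the Lagrangian of relaxed Wyner common information \citep{Gastpar2019}. It is also a weighted form of correlation explanation \citep{VerSteeg2014}, and related objectives have been used for multimodal generation \citep{Ryu2019,Hwang2021}. Our bound on conditional coherence uses two known ideas: the passage from hypercontractivity to maximal correlation \citep{Ahlswede1976,Anantharam2013}, and the use of maximal correlation to bound agreement \citep{Witsenhausen1975}. \citet{Yu2016} define common information through conditional maximal correlation. Splitting a latent state is familiar from deterministic annealing \citep{Rose1998}, and adding a component from mixture likelihoods \citep{Lindsay1983}. That local optimality can imply guarantees for many tests at once is known for multicalibration \citep{Blasiok2024}.

Theorem~\ref{thm:main} is also a decomposition of a measure into weakly dependent pieces. Such decompositions are known under bounded density \citep{Frieze1999}, with costs that depend on the dimension \citep{Eldan2020}, and in transportation distance \citep{Austin2020}. Ours has multiplicative error and charges each modality only for its own shared information. For two variables, the minimax expression in Theorem~\ref{thm:exact} appears in output-constrained source coding \citep{Saldi2015}, where a single additive distortion is controlled. Reusing one seed across parties goes back to \citet{INW1994}. Table~\ref{tab} summarizes our results for two modalities.

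\begin{table}[t]
\centering
\caption{Worst-case information in the shared latent for two modalities with $S=I(X_1;X_2)$. The model must disagree at most $1/(1-\varepsilon)$ times as often as the data, for every labeling.}
\label{tab}
\begin{tabular}{lll}
\toprule
Objective & Information in the latent & Statement\\
\midrule
ELBO, $\beta=1$ & not bounded by any function of $S$ & Proposition~\ref{prop:one}\\
ELBO with sub-sampling, fixed $\beta$ & $\Omega(S/\varepsilon^2)$ & Proposition~\ref{prop:sub}\\
ELBO, $\beta=1+\varepsilon$ & $O(S/\varepsilon)$ & Theorem~\ref{thm:main}\\
Any model with exact marginals & $\Omega(S/\varepsilon)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Multimodal VAEs, without annotations}

Let $X=(X_1,\dots,X_M)$, with $M\ge2$, have distribution $P$ on a product of finite sets, with marginals $P_m$. Write $X_{-m}$ for all modalities except $m$. The entropy of a modality is the sum of its \emph{shared information}
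\[
S_m=I(X_m;X_{-m})
\]
and its \emph{modality-specific information} $H(X_m\mid X_{-m})$. Information is measured in nats.

\subsection{The weighted multimodal ELBO}

\begin{definition}
A \emph{model} consists of a prior $q(z)$ on a finite set of any size and of decoders $q_m(x_m\mid z)$. It generates $Q(z,x)=q(z)\prod_m q_m(x_m\mid z)$, with marginals $Q_m$. For an encoder $p(z\mid x)$, let $R(x,z)=P(x)p(z\mid x)$ and define
\[
\Lb=\E_R\Big[\sum_m\log q_m(X_m\mid Z)\Big]-\beta\,\E_P\,\KL\big(p(\cdot\mid X)\,\|\,q\big).
\]
A \emph{maximizer} maximizes $\Lb$ over all models and encoders.
\end{definition}

Each decoder is an arbitrary distribution, so it may contain a modality-specific latent of its own. Only the shared latent $Z$ carries the weight $\beta$. No modalities are sub-sampled.

\subsection{Coherence for every labeling}

Coherence is usually measured with classifiers for one annotated attribute. Since annotations are often unavailable, we quantify over all classifiers.

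\begin{definition}
A \emph{labeling} $g=(g_1,\dots,g_M)$ maps each modality to a common finite set of any size. For a distribution $D$ of $X$ and a set $A$ of $a\ge2$ modalities, define
\begin{align*}
\agr_A(D,g)&=D\big(g_i(X_i)=g_j(X_j)\text{ for all }i,j\in A\big),\\
\dis_A(D,g)&=\frac1{a(a-1)}\sum_{i\ne j\in A}D\big(g_i(X_i)\ne g_j(X_j)\big).
\end{align*}
\end{definition}

The quantity $\agr_A(Q,g)$ is the joint coherence of samples from the prior. Now suppose that $Q_i=P_i$, and that we encode a real $X_i$ with $Q(z\mid x_i)$ and decode modality $j$. The resulting pair has the law of $(X_i,X_j)$ under $Q$. Thus $\dis_A(Q,g)$ is the average error of conditional generation.

\section{The weighted ELBO attains quality and coherence}

\subsection{An intuition about the result}

Suppose that one nat is common to $a$ modalities. Storing it in $Z$ saves $a$ nats of reconstruction error and costs $\beta$ nats. For $1<\beta<a$, the objective therefore stores this nat and leaves private information to the decoders.

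General data do not split into common and private parts. Dependence can be spread so thinly that explaining all of it requires a constant fraction of the whole sample. The theorem below shows that no split is needed. Any dependence that a labeling can detect is cheap enough to store, and everything that is stored is paid for by shared information.

\subsection{A formalization of the result}

\begin{theorem}\label{thm:main}
Let $P$ be any data distribution and let $\beta>1$. Maximizers of $\Lb$ exist. Every maximizer has the following properties, for every modality $m$, every labeling $g$, and every set $A$ of $a>\beta$ modalities.
\begin{enumerate}
\item[(a)] \emph{Quality.} The pair $(Z,X_m)$ has the same law under $Q$ and $R$. In particular, $Q_m=P_m$.
\item[(b)] \emph{Conditional coherence.}
\[
\dis_A(Q,g)\le\frac{a-1}{a-\beta}\,\dis_A(P,g).
\]
\item[(c)] \emph{Joint coherence.}
\[
\agr_A(Q,g)\ge\agr_A(P,g)^{\kappa},\qquad\text{where }\kappa=\beta\,\frac{a-1}{a-\beta}.
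\]
\item[(d)] \emph{Disentanglement.} Under $R$,
\[
I(Z;X_m\mid X_{-m})\le\frac{S_m}{\beta-1}
\qquad\text{and}\qquad
I(Z;X_m)\le\frac{\beta}{\beta-1}\,S_m .
\]
\end{enumerate}
On the support of $P$, its encoder is the tempered product of experts $p(z\mid x)\propto q(z)\prod_m\big(Q(z\mid x_m)/q(z)\big)^{1/\beta}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. No bound involves the alphabets, the number of labels, or the modality-specific information. For $\beta<2$, the coherence bounds hold for every set of at least two modalities, with constants that are bounded independently of $M$. A label that is exactly shared by more than $\beta$ modalities is generated with perfect coherence among them.

In practice a model may be far from the unrestricted optimum. The next result applies however large that distance is. It uses two explicit modifications of a model. \emph{Tilting} toward a unimodal model $\hat P_m$ multiplies decoder $m$ by $\hat P_m/Q_m$, renormalizes it, and sets the prior to $R_Z$. \emph{Refining} by a labeling $g$ on $A$ adds a state $(z,y)$ for each state $z$ and label $y$. Its decoders in $A$ are those of $z$, conditioned on $g_m=y$. The prior and encoder weights of the new states are given in Appendix~\ref{app:robust}.

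\begin{theorem}\label{thm:robust}
Let $\beta>1$, and take any model and encoder with finite $\Lb$.
\begin{enumerate}
\item[(a)] Tilting toward $\hat P_m$ increases $\Lb$ by at least $\E_P\log\hat P_m(X_m)-\E_P\log Q_m(X_m)$, whenever this is finite.
\item[(b)] Let $|A|=a>\beta$, $\alpha=\agr_A(P,g)$ and $\sigma=\agr_A(Q,g)^{1/\kappa}$. If $\sigma<\alpha$, refining by $g$ increases $\Lb$ by at least $\beta\,d(\alpha\|\sigma)$, where $d$ is the binary KL divergence.
\end{enumerate}
\end{theorem}

Consider a class of models that is closed under these modifications, for given unimodal models and given labelings. By Theorem~\ref{thm:robust} and Pinsker's inequality, any model within $\eta$ of the best \emph{in that class} satisfies
\[
\E_P\log Q_m\ge\E_P\log\hat P_m-\eta,
\qquad
\agr_A(Q,g)\ge\Big(\agr_A(P,g)-\sqrt{\eta/(2\beta)}\Big)_+^{\kappa}.
\]

\subsection{Implications of Theorem~\ref{thm:main}}

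The three corollaries are proved in Appendix~\ref{app:cor}. First, we bound the leave-one-out coherence used by \citet{Daunhawer2022}. To generate modality $m$ from the others, choose $i\ne m$ uniformly, draw $z\sim Q(z\mid x_i)$, and decode $\tilde X_m$. This is a mixture of $M-1$ unimodal experts.

\begin{corollary}\label{cor:loo}
Suppose that the data carry a label $Y$, and that each $g_m(X_m)$ predicts $Y$ with error at most $e$. For $1<\beta<M$, every maximizer satisfies
\[
\frac1M\sum_m\Pr\big(g_m(\tilde X_m)\ne Y\big)\le e\Big(1+2\,\frac{M-1}{M-\beta}\Big).
\]
Some function of $Z$ predicts $Y$ with the same error bound.
\end{corollary}

It is irrelevant whether $Y$ can be predicted in expectation. On the five modalities of Translated-PolyMNIST, \citet{Daunhawer2022} report digit classifiers with accuracy at least $93.5\%$, and almost no coherence for the trained VAEs. Taking $e=0.065$ and $\beta=2$ gives a coherence above $76\%$ for every maximizer. As only the digit is shared, at most $\log10$ nats specific to each modality enter the latent.

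Second, additional modalities improve the guarantee.

\begin{corollary}\label{cor:many}
Let $\beta=\sqrt M$ and let $A$ contain all modalities. Every maximizer has exact marginals and satisfies
\[
\dis_A(Q,g)\le\Big(1+\frac1{\sqrt M}\Big)\dis_A(P,g),
\qquad
I(Z;X_m\mid X_{-m})\le\frac{S_m}{\sqrt M-1}.
\]
\end{corollary}

Third, the same solutions can be learned without reconstructing any modality.

\begin{corollary}\label{cor:free}
Maximize
\[
\E_P\log\sum_zq(z)\prod_m\bigg(\frac{f_m(X_m,z)}{\E_{X'\sim P_m}f_m(X',z)}\bigg)^{1/\beta}
\]
over priors $q$ and scores $f_m\ge0$ with positive means. Every optimum defines a maximizer of $\Lb$, with decoders $q_m(x_m\mid z)\propto P_m(x_m)f_m(x_m,z)$.
\end{corollary}

Training then involves only $M$ score functions and a prior. Decoding reweights samples from a unimodal generator for $P_m$.

\section{The price of coherence}

\subsection{The guarantee is optimal}

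No architecture with conditionally independent decoders can substantially improve Theorem~\ref{thm:main}, whatever its training objective.

\begin{theorem}\label{thm:lower}
For every $M\ge2$ and $1<\beta<M$, there is a distribution with all $S_m>0$ and the following property. Every model with exact marginals that satisfies Theorem~\ref{thm:main}(b) for the set of all modalities has, for some $m$,
\[
I_Q(Z;X_m)\ge\frac1{33}\cdot\frac{\beta}{\beta-1}\,S_m .
\]
\end{theorem}

Expressive decoders alone do not give a small latent. The following example uses the inner product function, a standard tool in communication complexity \citep{Chor1988}.

\begin{proposition}\label{prop:one}
For every $n\ge2$, there are two $n$-bit modalities with $I(X_1;X_2)<\log2$ such that every maximizer of $\mathcal L_1$ has $I(Z;X_1)+I(Z;X_2)\ge(n-2)\log2$.
\end{proposition}

Modality sub-sampling also has a cost. For $M=2$, draw $Z_i$ from an unrestricted encoder $p_i(\cdot\mid X_i)$, and put $K_i=\E\KL(p_i(\cdot\mid X_i)\|q)$. The mixture-of-experts objective in the form of \citet{Daunhawer2022}, with weight $\beta$, is
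\begin{equation}\label{eq:sub}
\frac12\sum_{i=1}^2\Big\{\E\Big[\sum_{m=1}^2\log q_m(X_m\mid Z_i)\Big]-\beta K_i\Big\}.
\end{equation}
Write $K=(K_1+K_2)/2$ for its KL term.

\begin{proposition}\label{prop:sub}
Let $\beta\ge1$ and $0<\varepsilon\le1/4$. There is a distribution with $S=I(X_1;X_2)>0$ on which one of the following holds.
\begin{enumerate}
\item[(i)] For some labeling, every maximizer of \eqref{eq:sub} has a conditional generation error that exceeds the disagreement in the data by more than $\varepsilon$.
\item[(ii)] Every maximizer of \eqref{eq:sub} has $K\ge S/(64\varepsilon^2)$.
\end{enumerate}
\end{proposition}

Without sub-sampling, $\beta=1+\varepsilon$ gives an excess error of at most $\varepsilon$ and a KL term of at most $S/\varepsilon$, on every distribution. These statements are proved in Appendix~\ref{app:lower}.

\subsection{The exact price of perfect coherence}

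Theorem~\ref{thm:main} bounds the information that $Z$ holds about each modality separately. We now show that the largest of these quantities, rather than the joint information $I(Z;X)$, governs the number of latent states.

Let $P^n$ be the distribution in which each modality consists of $n$ independent copies. Labelings may be arbitrary functions of the whole strings. Call a rate $r$ \emph{sufficient} if there are models $Q^{(n)}$ with at most $e^{nr}$ latent states and exact marginals $P_m^n$, such that
\[
\sup_{A,g}\big[\agr_A(P^n,g)-\agr_A(Q^{(n)},g)\big]\longrightarrow0 .
\]

\begin{theorem}\label{thm:exact}
The infimum of the sufficient rates is
\[
C(P)=\min_W\max_m I(W;X_m),
\]
where $W$ ranges over finite random variables given which $X_1,\dots,X_M$ are independent.

Moreover, let $\beta>1$ and $r>\frac{\beta}{\beta-1}\max_mS_m$. There are models for $P^n$ with at most $e^{nr}$ states and exact marginals that satisfy Theorem~\ref{thm:main}(b) and (c) up to an additive error tending to zero, uniformly in $A$ and $g$.
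\end{theorem}

The proof is in Appendix~\ref{app:exact}. Wyner's common information is the minimum of $I(W;X)$ over the same $W$. Taking $W=X$ shows that $C(P)\le\max_mH(X_m)$, however many modalities there are. For $M/2$ independent pairs of equal fair bits, $C(P)=\log2$, whereas Wyner's quantity is $(M/2)\log2$.

\section{Discussion}

\paragraph{Implications and scope}
The size of a coherent shared latent is governed by shared information. Modality-specific information affects how hard each decoder is to build, but a unimodal model faces that difficulty too. Theorem~\ref{thm:robust} identifies a sufficient property of the architecture: decoders should be able to condition on the relevant labels. Decoders that are independent across pixels generally cannot do so. Our results therefore do not conflict with the failures observed for such decoders.

\paragraph{Model selection}
Theorem~\ref{thm:robust} needs no annotations. One can train classifiers to agree on real tuples and disagree on generated ones. A violation of the bound in Theorem~\ref{thm:main}(c) then proves that the model is suboptimal and specifies how to improve it. Failure to find a violation is evidence only for the classifiers that were searched.

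\paragraph{Limitations}
Theorem~\ref{thm:main} concerns population optima over unrestricted encoders and decoders. It gives no guarantee for Gaussian encoders, no sample complexity, and no efficient optimization method, and we report no experiments. Coherence is weaker than recovery of the joint distribution, and Proposition~\ref{prop:one} shows that some weakening is necessary. In particular, our labelings read one modality at a time, so content that is only visible in several modalities jointly may be lost. The constant in Theorem~\ref{thm:lower} is not optimized.

\section{Conclusion}

We have shown that quality, coherence, and a shared latent of the size of the shared information are compatible on every data distribution with finite alphabets. The weighted multimodal ELBO attains all three, at a price that is optimal in the worst case up to a constant factor. Two problems remain open: to find tractable model classes that are closed under the modifications of Theorem~\ref{thm:robust}, and to determine the exact number of latent states needed for a prescribed nonzero loss of coherence.

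\appendix

\section{Definitions}

For $u\in[-1,1]$, let
\[
\phi(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)} .
\]
Then $u^2/2\le\phi(u)\le u^2$ and $\phi(u)=u^2/2+O(u^4)$. If $U$ is a fair sign and $V$ is any random variable, then $I(U;V)=\E\phi(\E[U\mid V])$.

The binary KL divergence is $d(\alpha\|\sigma)=\alpha\log\frac\alpha\sigma+(1-\alpha)\log\frac{1-\alpha}{1-\sigma}$. Terms of probability zero are omitted throughout. For distributions $D,D'$ of $X$, the cut distance is
\[
\|D-D'\|_\square=\sup_{|f_1|,\dots,|f_M|\le1}\Big(\E_D\prod_mf_m(X_m)-\E_{D'}\prod_mf_m(X_m)\Big),
\]
where the $f_m$ are real functions.

\section{Proofs}

\subsection{Information-theoretic form of the objective}

For an encoder, define $J(Z)=\sum_mI(Z;X_m)-\beta I(Z;X)$, computed under $R$.

\begin{lemma}\label{lem:info}
Let $\beta\ge1$.
\begin{enumerate}
\item[(i)] For a fixed model, $\max_p\Lb=\beta\E_P\log F(X)$, where $F(x)=\sum_zq(z)\prod_mq_m(x_m\mid z)^{1/\beta}$. If this is finite, the optimal encoder is proportional to the summands of $F$ on the support of $P$.
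\item[(ii)] Maximizers exist.
\item[(iii)] A model and encoder form a maximizer if and only if the encoder maximizes $J$, $q=R_Z$, and $q_m(\cdot\mid z)=R_{X_m\mid Z=z}$ whenever $R_Z(z)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p^*(z\mid x)$ be the normalized summands of $F(x)$. Then
\[
\Lb=\beta\E_P\log F(X)-\beta\E_P\KL\big(p(\cdot\mid X)\|p^*(\cdot\mid X)\big),
\]
which gives (i). As the model varies, $F$ ranges over the convex hull of the vectors $(\prod_m\mu_m(x_m)^{1/\beta})_x$, where the $\mu_m$ are distributions. This is the convex hull of a compact subset of a finite-dimensional space, so it is compact. The map $F\mapsto\E_P\log F$ is upper semicontinuous and is finite for uniform decoders. This gives (ii). Finally, (iii) follows from the identity
\[
\Lb=J(Z)-\sum_mH(X_m)-\beta\KL(R_Z\|q)-\sum_m\E_{R_Z}\KL\big(R_{X_m\mid Z}\|q_m(\cdot\mid Z)\big).\qedhere
\]
\end{proof}

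\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\emph{Part (a).} Put $w=\hat P_m/Q_m$ on the support of $Q_m$, and $w=0$ elsewhere. This support contains that of $P_m$, because $\Lb$ is finite. Let $c(z)=\sum_{x_m}q_m(x_m\mid z)w(x_m)$. Then $\sum_zq(z)c(z)\le1$, and $c>0$ on the support of $R_Z$. The new decoder is $q_mw/c$ and the encoder is unchanged. Thus the objective increases by
\[
\E_P\log w(X_m)-\E_R\log c(Z)+\beta\KL(R_Z\|q).
\]
By Jensen's inequality,
\[
\E_R\log c(Z)-\KL(R_Z\|q)=\E_R\log\frac{c(Z)q(Z)}{R_Z(Z)}\le0 .
\]
Since $\beta>1$, the increase is at least $\E_P\log w(X_m)$.

\emph{Part (b).} Define
\[
\pi_y(z)=\prod_{m\in A}q_m(g_m=y\mid z),
\qquad
s=\sum_{z,y}q(z)\pi_y(z)^{1/\beta}.
\]
Since $\alpha>0$ and $\Lb$ is finite, $s>0$. We have $\sum_{z,y}q(z)\pi_y(z)=\agr_A(Q,g)$. The inequality of arithmetic and geometric means gives $\sum_y\pi_y(z)^{1/a}\le1$. Also, $\frac1\beta=\frac1\kappa+(1-\frac1\kappa)\frac1a$. H\"older's inequality therefore yields
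\[
s\le\Big(\sum_{z,y}q(z)\pi_y(z)\Big)^{1/\kappa}\Big(\sum_{z,y}q(z)\pi_y(z)^{1/a}\Big)^{1-1/\kappa}\le\sigma<\alpha .
\]

Set $t=(\alpha-s)/(1-s)\in(0,\alpha]$. Then $1-t=(1-\alpha)/(1-s)$ and $\alpha-t=s(1-t)$. Give an old state $z$ the prior weight $(1-t)q(z)$, and give a new state $(z,y)$ the weight $t\,q(z)\pi_y(z)^{1/\beta}/s$. Its decoders outside $A$ are those of $z$. The new encoder first draws $z\sim p(\cdot\mid x)$. If all labels of $x$ in $A$ equal $y$, it outputs $(z,y)$ with probability $t/\alpha$. In every other case it outputs $z$.

We compute the change in the integrand $\sum_m\log q_m-\beta\log(p/q)$ in each case.
\begin{itemize}
\item If the labels disagree, the change is $\beta\log(1-t)=\beta\log\frac{1-\alpha}{1-s}$.
\item If they agree and the output is $z$, it is $\beta\log\frac{1-t}{1-t/\alpha}=\beta\log\frac\alpha s$.
\item If the output is $(z,y)$, it is $\log\frac1{\pi_y(z)}+\beta\log\frac{t\pi_y(z)^{1/\beta}/s}{t/\alpha}=\beta\log\frac\alpha s$.
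\end{itemize}
The expected change is $\beta d(\alpha\|s)$. This is at least $\beta d(\alpha\|\sigma)$, because $s\le\sigma<\alpha$. \qed

\subsection{Splitting a latent state}

\begin{lemma}\label{lem:split}
Suppose that an encoder maximizes $J$. Let $R_Z(z)>0$ and $\mu=R_{X\mid Z=z}$. Then all real functions $f_m$ satisfy
\[
\Var_\mu\Big(\sum_mf_m(X_m)\Big)\le\beta\sum_m\Var_\mu f_m(X_m).
\]
\end{lemma}

\begin{proof}
Center each $f_m$ under $\mu$ and put $h=\sum_mf_m(X_m)$. For small $t$, append to $Z$ a sign $U$ with $\E[U\mid X,Z]=t\,h(X)\mathbf 1\{Z=z\}$. Given $Z$, this sign is fair. By the chain rule and optimality,
\[
0\ge J(Z,U)-J(Z)=R_Z(z)\Big(\sum_m\E_\mu\phi\big(t\E_\mu[h\mid X_m]\big)-\beta\E_\mu\phi(th)\Big).
\]
Dividing by $t^2$ and letting $t\to0$ gives $\sum_m\E_\mu(\E_\mu[h\mid X_m])^2\le\beta\E_\mu h^2$. By Cauchy--Schwarz,
\[
\E_\mu h^2=\sum_m\E_\mu\big[f_m\E_\mu[h\mid X_m]\big]\le\Big(\sum_m\E_\mu f_m^2\Big)^{1/2}\big(\beta\E_\mu h^2\big)^{1/2},
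\]
which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Existence and part (a) follow from Lemma~\ref{lem:info}. The form of the encoder follows from Lemma~\ref{lem:info}(i) and Bayes' rule. Part (c) follows from Theorem~\ref{thm:robust}(b), since refining cannot improve a maximizer.

\emph{Part (b).} Fix $z$ and $\mu$ as in Lemma~\ref{lem:split}. By (a), the vector $v_m=(\mu(g_m=y))_y$ is also the law of $g_m$ under $q_m(\cdot\mid z)$. Put
\[
V=\sum_{m\in A}\big(1-\|v_m\|_2^2\big),
\qquad
G=\sum_{i\ne j\in A}\big(1-\langle v_i,v_j\rangle\big)=\sum_{i\ne j\in A}Q(g_i\ne g_j\mid z).
\]
Since $2\langle v_i,v_j\rangle\le\|v_i\|_2^2+\|v_j\|_2^2$, we have $G\ge(a-1)V$. Apply Lemma~\ref{lem:split} with $f_m=\mathbf 1\{g_m=y\}$ for $m\in A$ and $f_m=0$ otherwise, and sum over $y$. The result is
\[
\sum_{i\ne j\in A}\big(\mu(g_i=g_j)-\langle v_i,v_j\rangle\big)\le(\beta-1)V\le\frac{\beta-1}{a-1}\,G .
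\]
Hence $\sum_{i\ne j\in A}\mu(g_i\ne g_j)\ge\frac{a-\beta}{a-1}G$. Averaging over $z\sim R_Z=q$ proves (b).

\emph{Part (d).} Let $Z'$ be drawn from $R(z\mid x_{-m})$, an encoder that ignores modality $m$. Then $(Z',X_{-m})$ has the law of $(Z,X_{-m})$, and $I(Z';X)=I(Z;X_{-m})$. Since $I(Z';X_m)\ge0$,
\[
0\le J(Z)-J(Z')\le I(Z;X_m)-\beta I(Z;X_m\mid X_{-m}).
\]
On the other hand,
\[
I(Z;X_m)\le I(Z,X_{-m};X_m)=S_m+I(Z;X_m\mid X_{-m}).
\]
Together these give $(\beta-1)I(Z;X_m\mid X_{-m})\le S_m$. Substituting this into the last display bounds $I(Z;X_m)$. \qed

\subsection{Proofs of the corollaries}\label{app:cor}

\emph{Corollary~\ref{cor:loo}.} Let $A$ contain all modalities, so that $\dis_A(P,g)\le2e$. Given the chosen expert $i$, the pair $(X_i,\tilde X_m)$ has the law of $(X_i,X_m)$ under $Q$. Thus the error is at most $e+Q(g_i\ne g_m)$. Average over $i\ne m$ and apply Theorem~\ref{thm:main}(b).

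For the last claim, let $\hat y_m(z)$ be a most likely label under $q_m(\cdot\mid z)$. Since $\max_yv_m(y)\ge\langle v_m,v_i\rangle$, we have $R(\hat y_m(Z)\ne g_m(X_m))\le Q(g_i\ne g_m)$ for every $i\ne m$. The same averaging shows that some $\hat y_m$ meets the bound.

\emph{Corollary~\ref{cor:many}.} Substitute $\beta=\sqrt M$ and $a=M$ in Theorem~\ref{thm:main}.

\emph{Corollary~\ref{cor:free}.} The scores parameterize all decoders supported within the supports of the $P_m$. By Theorem~\ref{thm:main}(a), these include the decoders of a maximizer. By Lemma~\ref{lem:info}(i), the displayed objective equals $\big(\max_p\Lb+\sum_mH(X_m)\big)/\beta$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Propositions~\ref{prop:one} and~\ref{prop:sub}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the identity labeling. If $\beta-1\ge1/32$, let all modalities equal one fair bit. The coherence bound forces them to be equal under $Q$. They are independent given $Z$, so they are functions of $Z$. Hence $I_Q(Z;X_m)=\log2=S_m$, which suffices because $\beta/(\beta-1)\le33$.

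Otherwise put $\varepsilon=(\beta-1)/(M-1)$ and $\lambda=4\varepsilon$. Let $W$ be a fair sign. Let the $X_m$ be signs that are independent given $W$, with $\E[X_m\mid W]=\sqrt\lambda\,W$. The bounds on $\phi$ and conditional independence give
\[
S_m\le\lambda\E\big(\E[W\mid X_{-m}]\big)^2\le2\lambda I(W;X_{-m})\le2(M-1)\lambda^2=32(\beta-1)\varepsilon .
\]
The data have disagreement $(1-\lambda)/2$, and the permitted factor is $1/(1-\varepsilon)$. So the average of $\E_QX_iX_j$ over $i\ne j$ is at least $1-(1-\lambda)/(1-\varepsilon)\ge3\varepsilon$. With $b_m=\E_Q[X_m\mid Z]$, we have $\E_QX_iX_j=\E b_ib_j\le(\E b_i^2+\E b_j^2)/2$. Thus some $m$ has $\E b_m^2\ge3\varepsilon$, and
\[
I_Q(Z;X_m)=\E\phi(b_m)\ge\frac{3\varepsilon}2\ge\frac{3S_m}{64(\beta-1)}\ge\frac1{33}\cdot\frac\beta{\beta-1}S_m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $(X_1,X_2)$ be uniform on the pairs in $\mathbb F_2^n\times\mathbb F_2^n$ with inner product $1$. Each marginal is uniform on the nonzero vectors, and $I(X_1;X_2)=\log((2^n-1)/2^{n-1})<\log2$.

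We have $\mathcal L_1\le\E_P\log Q(X)\le-H(X)$, with equality for $Z=X$. So every maximizer generates $P$. For a state $z$ of positive probability, the supports $T_1,T_2$ of the two decoders therefore have all inner products equal to $1$. If $T_2$ spans a space $V$ of dimension $k$, then $T_1$ lies in a coset of $V^\perp$. Hence $|T_1||T_2|\le2^{n-k}2^k$, and $H(X_1\mid Z)+H(X_2\mid Z)\le n\log2$. The claim follows from $H(X_m)\ge(n-1)\log2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $(X_1,X_2)$ consist of $n$ independent pairs of fair signs with correlation $\rho$. The strong data processing inequality for this source states that $I(Z;X_2)\le\rho^2I(Z;X_1)$ for every $n$ and every Markov chain $Z-X_1-X_2$, and symmetrically \citep{Ahlswede1976,Anantharam2013}. Let $\Gamma$ be the objective \eqref{eq:sub} plus $2n\log2$. Since $\E\log q_m(X_m\mid Z_i)\le-H(X_m\mid Z_i)$ and $I(Z_i;X_i)\le K_i$,
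\begin{equation}\label{eq:gamma}
\Gamma\le(1+\rho^2-\beta)K .
\end{equation}
A constant latent with uniform decoders has $\Gamma=0$.

Suppose that $\beta-1>4\varepsilon^2$. Take $n=1$ and $2\varepsilon<\rho<\min\{1,\sqrt{\beta-1}\}$. By \eqref{eq:gamma}, every maximizer has $K=0$. A generated modality is then independent of the input, so its error under the identity labeling is $1/2$. The data have disagreement $(1-\rho)/2$, and (i) holds.

Suppose that $\beta-1\le4\varepsilon^2$. Take $\rho=4\varepsilon$, so that $S=n\phi(\rho)\in[8n\varepsilon^2,16n\varepsilon^2]$. Consider $Z_i=(i,X_i)$, with a uniform prior and the true conditional distributions as decoders. For large $n$, this model has
\[
\Gamma=S-(\beta-1)n\log2-\beta\log2\ge4n\varepsilon^2 .
\]
By \eqref{eq:gamma}, every maximizer has $16\varepsilon^2K\ge4n\varepsilon^2$. Thus $K\ge n/4\ge S/(64\varepsilon^2)$, and (ii) holds.
\end{proof}

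For the comparison after Proposition~\ref{prop:sub}, take a maximizer of $\mathcal L_{1+\varepsilon}$. Theorem~\ref{thm:main}(b) gives $\dis_A(Q,g)-\dis_A(P,g)\le\varepsilon\dis_A(Q,g)\le\varepsilon$. Its KL term is $I(Z;X)$, which is at most $S/\varepsilon$ because
\[
0\le J(Z)=S-I(X_1;X_2\mid Z)-\varepsilon I(Z;X).
\]

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{lemma}\label{lem:cut}
For all $A$ and $g$, $|\agr_A(D,g)-\agr_A(D',g)|\le\|D-D'\|_\square$.
\end{lemma}

\begin{proof}
Independently for each label $y$, draw signs $(\xi_m(y))_{m\in A}$ uniformly subject to $\prod_{m\in A}\xi_m(y)=1$. The product over any nonempty proper subset of $A$ has mean zero. Hence $\E_\xi\prod_{m\in A}\xi_m(g_m(x_m))$ is the indicator that all labels in $A$ agree. This writes the indicator as an average of product tests.
\end{proof}

The next lemma combines the soft covering argument of \citet{Wyner1975} with a contraction inequality. It shows that covering each modality separately is enough.

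\begin{lemma}\label{lem:sparse}
Let $Q$ be a model, let $N\ge1$ be an integer, and let $L\in\mathbb R$. Put
\[
\delta=\sqrt{e^L/N}+\max_mQ\Big(\log\frac{q_m(X_m\mid Z)}{Q_m(X_m)}>L\Big).
\]
There is a model $Q'$ with at most $N$ states such that $Q'_m=Q_m$ for all $m$ and $\|Q'-Q\|_\square\le c_M\delta$, where $c_M=2M(M+1)\sqrt{2M}$.
\end{lemma}

\begin{proof}
Draw $z_1,\dots,z_N$ independently from $q$. Let $\hat Q$ have a uniform prior on these draws and the same decoders. For a test $f=(f_m)$, write $\bar f_m(z)=\sum_xq_m(x\mid z)f_m(x)\in[-1,1]$. Let $\xi_i$ and $\xi_{im}$ be independent fair signs. Symmetrization gives
\[
\E\|\hat Q-Q\|_\square\le\frac2N\E\sup_f\sum_i\xi_i\prod_m\bar f_m(z_i).
\]
The inequality of \citet{Maurer2016} states that, for a bounded set $\mathcal V$ of arrays $(v_{im})$ and a function $\psi$ that is $\ell$-Lipschitz in the Euclidean norm,
\[
\E\sup_{v\in\mathcal V}\sum_i\xi_i\psi(v_{i1},\dots,v_{iM})\le\sqrt2\,\ell\,\E\sup_{v\in\mathcal V}\sum_{i,m}\xi_{im}v_{im}.
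\]
The product is $\sqrt M$-Lipschitz on $[-1,1]^M$, and it extends to $\mathbb R^M$ with the same constant by clipping. Therefore
\[
\E\|\hat Q-Q\|_\square\le2\sqrt{2M}\sum_m\E\Big\|\frac1N\sum_i\xi_{im}\,q_m(\cdot\mid z_i)\Big\|_1 .
\]

Split $q_m(x\mid z)$ according to whether it exceeds $e^LQ_m(x)$. The part above the threshold contributes at most the probability in the definition of $\delta$. The part below it has second moment at most $e^LQ_m(x)^2$ under $z\sim q$. By Cauchy--Schwarz, it contributes at most $\sum_xQ_m(x)\sqrt{e^L/N}=\sqrt{e^L/N}$. Thus some draw has $\|\hat Q-Q\|_\square\le\gamma$, where $\gamma=2M\sqrt{2M}\,\delta$.

In particular, $\|\hat Q_m-Q_m\|_1\le\gamma$. A maximal coupling gives a Markov kernel that maps $\hat Q_m$ to $Q_m$ and changes its input with probability at most $\gamma/2$. Compose decoder $m$ with this kernel, for every $m$. The resulting model has exact marginals, and the mean of any product test changes by at most $M\gamma$.
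\end{proof}

\emph{Achievability.} Fix a model $Q$ and rates $r>r'>\max_mI_Q(Z;X_m)$. Apply Lemma~\ref{lem:sparse} to the product model $Q^n$, with $N=\lfloor e^{nr}\rfloor$ and $L=nr'$. By the law of large numbers, $\delta\to0$. By Lemma~\ref{lem:cut}, the resulting models reproduce all agreement probabilities of $Q^n$ up to a uniformly vanishing error. Taking for $Q$ the model defined by an admissible $W$ shows that every $r>C(P)$ is sufficient.

\emph{Converse.} Let $r$ be sufficient, with coherence deficits at most $\varepsilon_n\to0$. Write $X^{(t)}$ for the $t$-th copy of $X$. Fix $t$ and a value $x$ of $X$. Give modality $m$ the label $0$ if $X_m^{(t)}=x_m$, and the label $m$ otherwise. All labels agree exactly when $X^{(t)}=x$. Hence $Q^{(n)}(X^{(t)}=x)\ge P(x)-\varepsilon_n$ for all $t$ and $x$. If $T$ is an independent uniform index, the law of $X^{(T)}$ thus converges to $P$.

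Let $\mu_m$ be the conditional law of $X^{(T)}_m$ given $(Z,T)$. The law of $X^{(T)}$ is $\E\bigotimes_m\mu_m$. The marginals are exact, so the copies within a modality are independent, and
\[
r\ge\frac1nI\big(Z;X_m^{(1)},\dots,X_m^{(n)}\big)\ge\frac1n\sum_tI\big(Z;X_m^{(t)}\big)=H(P_m)-\E H(\mu_m).
\]
The vector $\E\big(\bigotimes_m\mu_m,H(\mu_1),\dots,H(\mu_M)\big)$ lies in the convex hull of a fixed compact subset of a finite-dimensional space. Any limit point is therefore a finite mixture of the same form. It defines an admissible $W$ with $I(W;X_m)\le r$ for all $m$, so $r\ge C(P)$. The same compactness shows that the minimum defining $C(P)$ is attained.

\emph{The second claim.} Given any encoder for $P^n$, put $Z_t=(Z,X^{(1)},\dots,X^{(t-1)})$. Independence of the copies and the chain rule give
\begin{align*}
I\big(Z;X^{(1)},\dots,X^{(n)}\big)&=\sum_tI\big(Z_t;X^{(t)}\big),\\
I\big(Z;X_m^{(1)},\dots,X_m^{(n)}\big)&\le\sum_tI\big(Z_t;X_m^{(t)}\big).
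\end{align*}
Hence the maximum of $J$ for $P^n$ is at most $n$ times its maximum for $P$. By Lemma~\ref{lem:info}(iii), the $n$-fold product of a maximizer $Q$ for $P$ is a maximizer for $P^n$. It therefore satisfies Theorem~\ref{thm:main}(b) and (c) for all labelings of the strings. By Theorem~\ref{thm:main}(d), $\max_mI_Q(Z;X_m)<r$. The achievability argument applied to this $Q$ completes the proof. \qed

\end{document}
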